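\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\PCR}{\hat f_d^{PCR}}
\newcommand{\ORA}{\hat f_d^{oracle}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\begin{document}
\title{On the limits of oracle bounds for principal component regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the comparison of principal component regression (PCR) with its oracle in Wahl (2018) can be improved. First, for an arbitrary spectrum, we compute the largest bias compatible with a given excess risk of principal component analysis, exactly under H\"older source conditions and up to absolute constants for a single regression function. Second, for polynomially decaying eigenvalues and a source condition of order $s$, we replace sub-Gaussianity by a bound on the $q$th moments of the possibly dependent Karhunen--Lo\`eve coefficients, $q>2$. If $q\le4$ or $s\le1/2$, we find the minimax rate of the prediction error in probability, for fixed, small or vanishing noise, and show that suitably tuned PCR attains it. In the worst case, only of order $n^{1-2/q}$ components are useful. For fixed noise, $q<4$ and large $s$, the oracle is polynomially better than every estimator.
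\end{abstract}

\section{Introduction}
\subsection{Model}
Let $\cH$ be an infinite-dimensional separable Hilbert space. The data consist of $n$ independent copies $(Y_i,X_i)$ of a pair $(Y,X)$ with
\begin{equation}\label{EqModel}
Y=\langle f,X\rangle+\epsilon,\qquad \bE(\epsilon|X)=0,\qquad \bE(\epsilon^2|X)=\sigma^2 .
\end{equation}
Here $f\in\cH$ is unknown and $X$ is a centered, strongly square-integrable random element of $\cH$. Its covariance operator $\Sigma$ is assumed to be injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. An estimator $\hat f$ is judged by its prediction error $\|\hat f-f\|_\Sigma^2$, where $\|g\|_\Sigma^2=\langle g,\Sigma g\rangle$.

Wahl \cite{W18} compares principal component regression (PCR) in dimension $d$ with an oracle that is given the first $d$ eigenvectors of $\Sigma$. Under the source condition $f=\Sigma^sh$, $\|h\|\le L$, he bounds the bias term of PCR, for every realisation of the design, by
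\begin{equation}\label{EqW1}
C\big(\lambda_{d+1}^{1+2s}+\cE\big)L^2,
\end{equation}
where $\cE$ is the excess risk of principal component analysis (PCA). For sub-Gaussian $X$ and $\lambda_j\asymp j^{-\alpha}$, $\alpha>1$, he then bounds the mean prediction error of a thresholded PCR estimator by
\begin{equation}\label{EqW2}
C\Big(L^2d^{-\beta}+L^2\frac{d^{2-\alpha}\log(ed)}{n}+\frac{\sigma^2d}{n}\Big),\qquad \beta=\alpha(1+2s),
\end{equation}
provided that $d^2\log(ed)\le cn$; see \cite[Proposition 3, Corollary 3]{W18}. For designs with weaker moments, he points to \cite{JW20}, which assumes more than four moments of the Karhunen--Lo\`eve coefficients and a condition on the spectral gaps.

The purpose of this note is to find out how much room is left in these two bounds. In Section \ref{SecDet} we obtain the best possible form of \eqref{EqW1}. For $\cE\le\lambda_{d+1}$, the remainder $\cE$ can be multiplied by $\lambda_{d+1}^{\min(2s,1)}$, up to a constant depending on $s$ and $\lambda_1$. We give the exact extremal value, as well as a two-sided bound for each single $f$.

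In Section \ref{SecMinimax} we keep $\lambda_j\asymp j^{-\alpha}$, and assume only that the Karhunen--Lo\`eve coefficients have $q$th moments below a sufficiently large constant, $q>2$. Suppose that $q\le4$ or $s\le 1/2$, and that $\sigma^2\le nL^2$. We prove that the minimax rate in probability is
\begin{equation}\label{EqRateIntro}
\min_{1\le d\le m}\Big(L^2d^{-\beta}+L^2\frac{d^{1-2\alpha}}{m^2}\sum_{j\le d}j^{2\alpha-\beta}+\frac{\sigma^2d}{n}\Big),\qquad m=n^{1-2/q},
\end{equation}
and that PCR attains it. The oracle attains the same expression without the middle term. In particular, four moments suffice for a version of \eqref{EqW2} in probability, with a smaller remainder and for all $d^2\le cn$. Under four moments, no estimator can improve on this remainder or on this range. We also obtain the exact number of moments needed for the classical rate $n^{-\beta/(\beta+1)}$, when $\beta\neq2\alpha+1$.

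Classical minimax results for this model are given in \cite{HH07,CJ10,BM18}. Bounded fourth moments of the coefficients are a customary hypothesis in functional regression, see \cite{HH07}, but the known rates do not reflect the number of moments. For light tails, \eqref{EqW2} has been improved by other methods. Hucker and Wahl \cite{HW23} reach $d\le cn$ for sub-Gaussian $X$ and $s=0$. Kim, Fu, Bartlett, Lee, and Wu \cite{K26} give instance-wise upper bounds for independent sub-Gaussian coefficients, and lower bounds for PCR under Gaussian design. A term of order $d^{1-2\alpha}/n$, which is our middle term for $q=4$ and large $s$, already occurs there. Proportional asymptotics for independent coefficients are derived in \cite{GR24}. We are not aware of earlier minimax lower bounds that depend on the moments of the coefficients.

Our upper bounds use the excess risk identity of Rei\ss{} and Wahl \cite{RW20} and the change of norm argument of \cite{HW23}. Our lower bounds start from a rare factor that loads evenly on many coefficients. Jirak and Wahl \cite{JW20,JW23} use perturbations of this type to discuss the sharpness of their bounds for empirical eigenvalues and eigenvectors. Here we turn them into families of regression models that no procedure can tell apart.

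\subsubsection*{Further notation}
The operator norm and the Hilbert--Schmidt norm are $\|\cdot\|_\infty$ and $\|\cdot\|_2$. We put $(g\otimes h)x=\langle h,x\rangle g$ and $\|g\|_n^2=n^{-1}\sum_i\langle g,X_i\rangle^2$. Inequalities between self-adjoint operators refer to quadratic forms. The letter $N$ stands for a standard normal variable. The values of the constants $c,C>0$ may differ between occurrences.

\subsection{Principal component analysis}
Fix an orthonormal basis $(u_j)$ with $\Sigma u_j=\lambda_ju_j$. Let $U_d$ be the span of $u_1,\dots,u_d$, let $P_{\le d}$ be the orthogonal projection onto $U_d$, and let $P_{>d}=I-P_{\le d}$. The corresponding objects for $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$ carry a hat. An orthogonal projection $P$ of rank $d$ has excess risk
\[
\cE(P)=\bE\|X-PX\|^2-\bE\|X-P_{\le d}X\|^2=\tr\big(\Sigma(P_{\le d}-P)\big).
\]
Since $P_{\le d}-P$ has trace zero, $\Sigma$ may be replaced by $\Sigma-\lambda_{d+1}$ in the last expression. This gives the identity of \cite[Lemma 2.6]{RW20},
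\begin{equation}\label{EqRW}
\cE(P)=\tr\big((\Sigma-\lambda_{d+1})_+(I-P)\big)+\tr\big((\lambda_{d+1}-\Sigma)_+P\big).
\end{equation}

\subsection{Principal component regression and the oracle}
We write $\PCR$ and $\ORA$ for the least squares estimators (of minimal norm) over $\hat U_d$ and $U_d$, respectively. If $\hat\lambda_d>0$, then \cite[Lemma 1]{W18} states that
\begin{equation}\label{EqBV}
\bE\big(\|\PCR-f\|_\Sigma^2\,\big|\,X_1,\dots,X_n\big)=\|\hat P_{>d}f\|_\Sigma^2+\frac{\sigma^2}{n}\sum_{j\le d}\frac{\|\hat u_j\|_\Sigma^2}{\hat\lambda_j}.
\end{equation}
We call $\|\hat P_{>d}f\|_\Sigma^2$ the bias term. Its counterpart for the oracle is $\|P_{>d}f\|_\Sigma^2$.

\section{The bias as a function of the excess risk}\label{SecDet}
The variance term in \eqref{EqBV} is determined by the eigenvalues and the excess risks, because $\|\hat u_j\|_\Sigma^2=\lambda_j-\cE(\hat P_{\le j})+\cE(\hat P_{\le j-1})$. We therefore concentrate on the bias term.

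Every orthogonal projection $P$ of rank $d\le n$ arises as $\hat P_{\le d}$ from a design with $\hat\lambda_j=\lambda_j$ for $j\le d$. Indeed, let $X_1,\dots,X_d$ be orthogonal vectors in the range of $P$ with $\|X_j\|^2=n\lambda_j$, and set the other $X_i$ to zero. The best bound that holds for every design is thus found by maximising over $P$. In this section, $P$ runs over the orthogonal projections of rank $d$, and $\lambda=\lambda_{d+1}$. We assume $\lambda_1>\lambda$.

\subsection{A product bound}
For an orthogonal projection $Q$ and numbers $a>0$, $t\ge0$, set
\[
\cE_t(Q,a)=\sum_{j\ge1}(\lambda_j^t-a^t)_+\|Qu_j\|^2 .
\]
The quantity $\cE_1(I-P,\lambda)$ is the first summand in \eqref{EqRW}. The sum in \eqref{EqW1} can be replaced by a product:

\begin{lemma}\label{LemProd}
For all $s\ge0$, $a>0$ and $h\in\cH$,
\[
\|Q\Sigma^sh\|_\Sigma^2\le\big(a+\cE_1(Q,a)\big)\big(a^{2s}+\cE_{2s}(Q,a)\big)\|h\|^2 .
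\]
\end{lemma}
\begin{proof}
A unit vector $v$ in the range of $Q$ satisfies $\langle v,u_j\rangle^2\le\|Qu_j\|^2$, and hence $\langle v,\Sigma^tv\rangle\le a^t+\cE_t(Q,a)$. Use this for $t=1$ and $t=2s$ in
\begin{equation}\label{EqProd}
\|\Sigma^{1/2}Q\Sigma^s\|_\infty\le\|\Sigma^{1/2}Q\|_\infty\|\Sigma^sQ\|_\infty .\qedhere
\end{equation}
\end{proof}

\subsection{The exact bound under a source condition}
Define $\psi_s$ on $[\lambda,\lambda_1]$ as follows. For $s\le1/2$, it is the piecewise linear function with nodes $(\lambda_j,\lambda_j^{2s})$, $j\le d+1$. For $s>1/2$, it is the affine function through $(\lambda,\lambda^{2s})$ and $(\lambda_1,\lambda_1^{2s})$. In both cases $\psi_s$ is concave and non-decreasing, and $\psi_s(\lambda_j)\ge\lambda_j^{2s}$ for $j\le d+1$.

\begin{thm}\label{ThmExact}
For $s\ge0$ and $0\le\tau\le\lambda_1-\lambda$, we have
\begin{align*}
\max_{\cE(P)\le\tau}\ \max_{\|h\|\le1}\|(I-P)\Sigma^sh\|_\Sigma^2&=(\lambda+\tau)\,\psi_s(\lambda+\tau),\\
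\max_{\cE(P)\le\tau}\ \max_{\|h\|\le1}\|(I-P)\Sigma^sh\|^2&=\psi_s(\lambda+\tau).
\end{align*}
\end{thm}
At $\tau=\lambda_1-\lambda$ the trivial upper bounds $\lambda_1^{1+2s}$ and $\lambda_1^{2s}$ are reached, so larger $\tau$ need not be considered.

For $s\le1/2$, the first maximum lies between $\lambda^{2s}(\lambda+\tau)$ and $(\lambda+\tau)^{1+2s}$. For $s\ge1/2$, it equals $(\lambda+\tau)(\lambda^{2s}+\kappa\tau)$ with a slope $\kappa\in[\lambda_1^{2s-1},2s\lambda_1^{2s-1}]$. Hence it is of the oracle order $\lambda^{1+2s}$ if and only if
\begin{equation}\label{EqThreshold}
\tau\lesssim\lambda\quad(s\le1/2),\qquad\qquad\tau\lesssim\lambda_1^{1-2s}\lambda^{2s}\quad(s\ge1/2),
\end{equation}
whereas \eqref{EqW1} asks for $\tau\lesssim\lambda^{1+2s}$. For $s=0$, the theorem shows that \cite[Proposition 2]{W18} with $r=d$ is sharp. The second identity shows that the excess risk also controls the bias in $\cH$-norm, for which \cite[Proposition 5]{W18} uses a subspace distance.

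\begin{proof}
Let $Q=I-P$ with $\cE(P)\le\tau$, and let $v$ be a unit vector in the range of $Q$. By \eqref{EqRW}, $\sum_j\max(\lambda_j,\lambda)\langle v,u_j\rangle^2\le\lambda+\tau$. Thus $\langle v,\Sigma v\rangle\le\lambda+\tau$, and Jensen's inequality gives
\[
\langle v,\Sigma^{2s}v\rangle\le\sum_{j\ge1}\psi_s\big(\max(\lambda_j,\lambda)\big)\langle v,u_j\rangle^2\le\psi_s(\lambda+\tau).
\]
Together with \eqref{EqProd}, this proves both upper bounds.

Conversely, the definition of $\psi_s$ provides distinct $i,k\le d+1$ and $t\in[0,1]$ such that $v=\sqrt t\,u_i+\sqrt{1-t}\,u_k$ satisfies $\langle v,\Sigma v\rangle=\lambda+\tau$ and $\|\Sigma^sv\|^2=\psi_s(\lambda+\tau)$. The projection $P=P_{\le d+1}-v\otimes v$ has $\cE(P)=\langle v,\Sigma v\rangle-\lambda=\tau$. For $h=\Sigma^sv/\|\Sigma^sv\|$ we get $(I-P)\Sigma^sh=\|\Sigma^sv\|v$, which gives equality in both cases.
\end{proof}

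\subsection{A single regression function}
The next result dispenses with the source condition. It recovers the oracle bias term $\sum_{k>d}\lambda_kf_k^2$ from the excess risk alone, and identifies what has to be added to it.

\begin{thm}\label{ThmSingle}
Let $f=\sum_jf_ju_j\in\cH$ and $0<\tau\le\lambda_1-\lambda$. Put
\[
W_1=(\lambda+\tau)\sum_{j\le d}\frac{\tau f_j^2}{\lambda_j-\lambda+\tau},\qquad W_2=\sum_{k>d}(\lambda_k+\tau)f_k^2 .
\]
Then
\[
\frac1{21}(W_1+W_2)\le\sup_{\cE(P)\le\tau}\|(I-P)f\|_\Sigma^2\le8(W_1+W_2).
\]
\end{thm}
\begin{proof}
Write $f'=P_{\le d}f$, $f''=P_{>d}f$, $\Sigma_+=(\Sigma-\lambda)_+$ and $\Sigma_-=(\lambda-\Sigma)_+$. Let $Q=I-P$ with $\cE(P)\le\tau$. By \eqref{EqRW}, we have $\|\Sigma_+^{1/2}Q\|_\infty^2\le\tau$ and $\|\Sigma_-^{1/2}P\|_\infty^2\le\tau$. It follows that
\[
\|\Sigma^{1/2}Q\|_\infty^2\le\lambda+\tau,\qquad\|Q(\Sigma_++\tau)^{1/2}\|_\infty^2\le2\tau,\qquad\|P(\Sigma_-+\tau)^{1/2}\|_\infty^2\le2\tau .
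\]
The first two bounds give $\|Qf'\|_\Sigma^2\le2W_1$. Splitting $\Sigma=\Sigma_++\min(\Sigma,\lambda)$, and using $Qf''=f''-Pf''$ in the second part, we get
\[
\|Qf''\|_\Sigma^2\le\tau\|f''\|^2+2\|f''\|_\Sigma^2+4\sum_{k>d}\frac{\lambda\tau f_k^2}{\lambda-\lambda_k+\tau}\le6W_2,
\]
because $\lambda\tau\le(\lambda_k+\tau)(\lambda-\lambda_k+\tau)$. The upper bound follows from $(\sqrt{2W_1}+\sqrt{6W_2})^2\le8(W_1+W_2)$.

For the lower bound, choose the signs of the $u_j$ such that all $f_j\ge0$. We try three projections. The choice $P=P_{\le d}$ gives the value $\|f''\|_\Sigma^2$.

Next, if $f''\ne0$, let $w=f''/\|f''\|$, $t=\tau/(2\lambda_1)\le1/2$ and $v=\sqrt{1-t}\,w+\sqrt t\,u_1$. For $Q=P_{>d}-w\otimes w+v\otimes v$ we have $\cE(I-Q)=t(\lambda_1-\langle w,\Sigma w\rangle)\le\tau$ and $Qf=\langle v,f\rangle v$. Hence $\|Qf\|_\Sigma^2\ge(1-t)\|f''\|^2\,t\lambda_1\ge\tau\|f''\|^2/4$.

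Finally, if $G=W_1/(\lambda+\tau)>0$, let
\[
g=G^{-1/2}\tau(\Sigma_++\tau)^{-1}f',\qquad g_0=\big(\tau/(\lambda_1-\lambda)\big)^{1/2}u_1 .
\]
Then $\langle g,f\rangle=G^{1/2}$ and $\langle g,(\Sigma_++\tau)g\rangle=\tau=\langle g_0,\Sigma_+g_0\rangle$. Both vectors have norm at most one and non-negative coordinates. Choose $t\ge0$ such that $v=(g+g_0)/2+tu_{d+1}$ is a unit vector. Then $\langle v,\Sigma v\rangle-\lambda=\langle v,\Sigma_+v\rangle\in[\tau/4,\tau]$. So $P=P_{\le d+1}-v\otimes v$ is admissible, and
\[
\|(I-P)f\|_\Sigma^2\ge\langle v,f\rangle^2\langle v,\Sigma v\rangle\ge\frac G4\Big(\lambda+\frac\tau4\Big)\ge\frac{W_1}{16}.
\]
Therefore $W_1+W_2$ is at most $1+4+16$ times the supremum.
\end{proof}

\section{Minimax bounds under moment conditions}\label{SecMinimax}
The projections constructed above need not be typical for a random sample. We now show that, under moment conditions, the excess risk approach is optimal in the statistical sense too. Let $\eta_j=\lambda_j^{-1/2}\langle X,u_j\rangle$ be the Karhunen--Lo\`eve coefficients.

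\begin{assumption}\label{AssEV}
For some $\alpha>1$ and $C_{ev}>1$, we have $C_{ev}^{-1}j^{-\alpha}\le\lambda_j\le C_{ev}j^{-\alpha}$ for all $j\ge1$.
\end{assumption}
\begin{assumption}\label{AssMom}
For some $q>2$ and $C_\eta\ge1$, we have $\bE|\eta_j|^q\le C_\eta$ for all $j\ge1$.
\end{assumption}
Neither spectral gaps nor independence of the $\eta_j$ is required. Let $\cM$ be the class of models \eqref{EqModel} with noise level $\sigma\ge0$ that satisfy both assumptions and $f=\Sigma^sh$, $\|h\|\le L$. Throughout,
\[
m=n^{1-2/q},\qquad\beta=\alpha(1+2s),\qquad S_d=\sum_{j\le d}j^{2\alpha-\beta}.
\]
We abbreviate the three terms in \eqref{EqRateIntro} by
\[
A(d)=L^2d^{-\beta},\qquad B(d)=L^2\frac{d^{1-2\alpha}S_d}{m^2},\qquad V(d)=\frac{\sigma^2d}{n},
\]
and set
\[
\rho_n=\min_{1\le d\le m}(A+B+V)(d),\qquad\rho_n^{oracle}=\min_{1\le d\le m}(A+V)(d).
\]
If $\beta<2\alpha+1$, then $S_d\le Cd^{2\alpha-\beta+1}$, and so
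\begin{equation}\label{EqBA}
B(d)\le CA(d)\qquad\text{for }d\le m .
\end{equation}

\subsection{Upper bounds}
\begin{thm}\label{ThmUpper}
Let $\delta\in(0,1)$. There are $c,C>0$, depending only on $\delta,\alpha,s,q,C_{ev},C_\eta$, such that for every model in $\cM$ and every $1\le d\le cm$ the following holds with probability at least $1-\delta$. We have $\hat\lambda_d\ge\lambda_d/2$, and the expected prediction error given $X_1,\dots,X_n$ is at most
\begin{itemize}
\item[(a)] $C(A+V)(d)$ for $\ORA$;
\item[(b)] $C(A+V)(d)$ for $\PCR$, if $s\le1/2$;
\item[(c)] $C(A+B+V)(d)$ for $\PCR$, if $q\le4$.
\end{itemize}
\end{thm}
For $q=4$, the range is $d\le c\sqrt n$, and $B(d)\le L^2d^{2-\alpha}/n$. If $\beta>2\alpha+1$, then $B(d)$ is of the much smaller order $L^2d^{1-2\alpha}/n$. In contrast to \eqref{EqW2}, the bounds hold in probability and not in expectation.

Set $\Delta=\hat\Sigma-\Sigma$, $\mu=\lambda_d$ and $D=(\Sigma+\mu)^{-1/2}$. Assumption \ref{AssEV} gives $\tr(D^2\Sigma)\le d+\mu^{-1}\sum_{k>d}\lambda_k\le Cd$. The following lemma is proved in Appendix \ref{AppMom}.

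\begin{lemma}\label{LemMom}
Grant Assumptions \ref{AssEV} and \ref{AssMom}.
\begin{itemize}
\item[(a)] If $q\le4$ and $D_1,D_2$ are bounded operators that are diagonal in the basis $(u_j)$, then
\[
\big(\bE\|D_1\Delta D_2\|_2^{q/2}\big)^{2/q}\le2C_\eta^{2/q}m^{-1}\big(\tr(D_1^2\Sigma)\tr(D_2^2\Sigma)\big)^{1/2}.
\]
\item[(b)] For every $q>2$, we have $\bP(\|D\Delta D\|_\infty>1/4)\le C(d/m)^{q/2}$, with $C$ depending only on $\alpha,q,C_{ev},C_\eta$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{ThmUpper}]
By Lemma \ref{LemMom}(b), for $c$ small enough, we have with probability at least $1-\delta/3$
\begin{equation}\label{EqIso}
\tfrac34(\Sigma+\mu)\le\hat\Sigma+\mu\le\tfrac54(\Sigma+\mu).
\end{equation}
We work on this event. The min-max principle gives $\hat\lambda_d\ge\mu/2$ and $\hat\lambda_{d+1}\le3\mu/2$.

(a) By \eqref{EqIso}, $\|g\|_\Sigma^2\le2\|g\|_n^2$ for $g\in U_d$, and $\|P_{>d}f\|_n^2\le\frac32\mu^{1+2s}L^2$. Since least squares is an orthogonal projection in $\mathbb R^n$, the conditional expectation of $\|\ORA-P_{\le d}f\|_n^2$ is at most $\|P_{>d}f\|_n^2+V(d)$. Adding $\|P_{>d}f\|_\Sigma^2\le\mu^{1+2s}L^2$ yields the bound $4\mu^{1+2s}L^2+2V(d)$.

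(b) For $j\le d$ we have $\|\hat u_j\|_\Sigma^2\le\frac43(\hat\lambda_j+\mu)\le4\hat\lambda_j$. So the variance term in \eqref{EqBV} is at most $4V(d)$, for every $s$. With $Q=\hat P_{>d}$, we also have
\begin{equation}\label{EqQ}
\|(\Sigma+\mu)^{1/2}Q\|_\infty^2\le\tfrac43(\hat\lambda_{d+1}+\mu)\le4\mu .
\end{equation}
If $s\le1/2$, then Jensen's inequality gives $\|\Sigma^sQ\|_\infty^2\le(4\mu)^{2s}$. By \eqref{EqProd}, the bias term is at most $(4\mu)^{1+2s}L^2$.

(c) Let $\lambda_j>3\mu$, so that $j\le d$ and $\lambda_j-\hat\lambda_{d+1}\ge\lambda_j/2$. From $(\lambda_j-\hat\Sigma)Qu_j=-Q\Delta u_j$ and \eqref{EqQ}, we get $\|Qu_j\|^2\le16\mu\lambda_j^{-2}\|D\Delta u_j\|^2$. Summation yields
\[
\cE_t(Q,3\mu)\le16\mu\,\|D\Delta\Sigma^{t/2-1}P_{\le d}\|_2^2 .
\]
Apply Lemma \ref{LemMom}(a) and Markov's inequality for $t=1$ and $t=2s$. Outside a further event of probability at most $2\delta/3$, we obtain
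\begin{equation}\label{EqERbound}
\cE_1(Q,3\mu)\le C\mu\frac{d^2}{m^2},\qquad\cE_{2s}(Q,3\mu)\le C\mu\frac{dS_d}{m^2}.
\end{equation}
Lemma \ref{LemProd} now bounds the bias term by $C\mu(\mu^{2s}+\mu dS_d/m^2)L^2$, which is at most $C(A+B)(d)$.
\end{proof}

\subsection{Lower bounds}
The first bound in \eqref{EqERbound} reaches the order $\lambda_d$ at $d\asymp m$. This is the threshold in \eqref{EqThreshold} for $s\le1/2$. The following theorem shows that no other method gets past this point, and that the term $B$ is unavoidable as well.

\begin{thm}\label{ThmLower}
Let $q>2$, $s\ge0$, $0\le\sigma^2\le nL^2$ and $C_\eta\ge1+2^{q/2-1}\bE|N|^q$. There is a $c>0$, depending only on $\alpha,s,C_{ev}$, such that for all $n\ge1$
\[
\inf_{\hat f}\ \sup_{\cM}\ \bP\big(\|\hat f-f\|_\Sigma^2\ge c\rho_n\big)\ge\frac1{14}.
\]
This remains true if the errors are Gaussian and $\hat f$ may depend on the eigenvalues of $\Sigma$. If $\hat f$ may depend on the whole law of $X$, then it holds with $\rho_n^{oracle}$ in place of $\rho_n$.
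\end{thm}
For $q\le4$, any $C_\eta\ge7$ is admissible. For the rest of this subsection, $C_\eta$ is as in the theorem, and $\epsilon$ is Gaussian and independent of $X$.

Let $p=1/(2n)$. For a positive trace class operator $\Gamma$ and $x\in\cH$, define the law $\mathsf P(\Gamma,x)$ as follows. With probability $p$, we set $X=\pm p^{-1/2}x$ with a fair random sign. Otherwise $X$ is centered Gaussian with covariance $\Gamma/(1-p)$. The covariance of $\mathsf P(\Gamma,x)$ is $\Sigma=\Gamma+x\otimes x$, and
\[
\bE|\eta_j|^q\le2^{q/2-1}\bE|N|^q+(2n)^{q/2-1}\big(\langle x,u_j\rangle^2/\lambda_j\big)^{q/2}.
\]
Since $n^{q/2-1}=m^{q/2}$, Assumption \ref{AssMom} holds as soon as
\begin{equation}\label{EqAdm}
\langle x,u_j\rangle^2\le\frac{\lambda_j}{2m}\qquad\text{for all }j\ge1 .
\end{equation}
Let $\mathcal A$ be the event that all $n$ observations come from the Gaussian component. It has probability $(1-p)^n\ge1/2$, and given $\mathcal A$ the law of the design does not depend on $x$.

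Condition \eqref{EqAdm} allows the rare component to carry a fraction $1/(2m)$ of the variance of every coefficient. Spread over $2m$ coefficients, it can carry an entire direction:

\begin{proposition}\label{PropInvisible}
Let $\Sigma$ be any injective covariance operator and $K=\lceil2m\rceil$. There are a law of $X$ with covariance $\Sigma$ satisfying Assumption \ref{AssMom}, and an $f_*=\Sigma^sh$ with $\|h\|\le L$, such that for every $\sigma\ge0$ and every estimator
\[
\max_{f=\pm f_*}\bP\big(\|\hat f-f\|_\Sigma^2\ge L^2\lambda_K^{1+2s}\big)\ge\frac14 .
\]
\end{proposition}
\begin{proof}
Let $z=K^{-1/2}\sum_{j\le K}u_j$, $x=\Sigma^{1/2}z$ and $\Gamma=\Sigma^{1/2}(I-z\otimes z)\Sigma^{1/2}$. Then $\mathsf P(\Gamma,x)$ has covariance $\Sigma$ and satisfies \eqref{EqAdm}. The vector $f_*=L\lambda_K^{s+1/2}\Sigma^{-1/2}z$ satisfies $\|\Sigma^{-s}f_*\|\le L$, $\|f_*\|_\Sigma^2=L^2\lambda_K^{1+2s}$ and $\Gamma f_*=0$. Given $\mathcal A$, the data therefore have the same law under $f_*$ and $-f_*$. Every point of $\cH$ has distance at least $\|f_*\|_\Sigma$ from one of these two.
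\end{proof}

To obtain the term $B$, we let the rare component move the eigenvectors. The difficulty is that \eqref{EqAdm} refers to the perturbed eigenbasis, while the relative spectral gaps are small. Let $e_0,e_1,\dots$ be an orthonormal basis of $\cH$ and $M$ a natural number. Put $\nu_0=0$, $\nu_k=k^{-\alpha}$ for $k\ge1$, and
\begin{equation}\label{EqConstr}
\Gamma=\sum_{k\ge1}\nu_k\,e_k\otimes e_k,\qquad x=\sum_{k\ge0}x_ke_k,\qquad x_0^2=M^{-\alpha},\qquad x_k^2=\frac{\nu_kM}{\max(k,M)^2}\quad(k\ge1),
\end{equation}
with all $x_k>0$. The next two lemmas are proved in Appendices \ref{AppRank} and \ref{AppCube}. The second one is a form of Assouad's lemma, cf.\ \cite{T09}.

\begin{lemma}\label{LemRank}
There are $M_0,C_1$, depending only on $\alpha$, such that the following holds for $M\ge M_0$. The operator $\Sigma=\Gamma+x\otimes x$ is injective. Its eigenpairs $(\lambda_j,u_j)$ and the weights $w_j=\langle x,u_j\rangle^2$ satisfy
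\begin{itemize}
\item[(a)] $\nu_j<\lambda_j\le(1+C_1/M)\nu_j$ and $w_j\le C_1\nu_j/M$ for all $j\ge1$;
\item[(b)] $w_j\ge\nu_j/(5M)$ for $j\le\sqrt M$;
\item[(c)] $\langle u_j,e_k\rangle=w_j^{1/2}x_k/(\lambda_j-\nu_k)$ for $j\ge1$, $k\ge0$, if the signs of the $u_j$ are chosen suitably.
\end{itemize}
\end{lemma}

\begin{lemma}\label{LemCube}
Let $X$ be centered Gaussian with covariance $\kappa\Gamma$, $0<\kappa\le2$. Let $(e_k)_{k\in J}$ be finitely many orthonormal eigenvectors of $\Gamma$, with eigenvalues $\nu_k$. Suppose that $g\in\cH$ satisfies $0<\omega\le\nu_k\langle g,e_k\rangle^2\le\sigma^2/(8n)$ for all $k\in J$. For $\theta\in\{\pm1\}^J$, obtain $g_\theta$ from $g$ by multiplying the coordinate along $e_k$ by $\theta_k$. Then every estimator satisfies
\[
\max_\theta\bP_{f=g_\theta}\big(\|\hat f-g_\theta\|_\Gamma^2\ge\omega|J|/8\big)\ge\frac17 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{ThmLower}]
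Call $R\ge0$ a lower bound if the asserted inequality holds with $cR$ in place of $c\rho_n$. Let $\bar m=\lfloor m\rfloor$. We show that the following are lower bounds, for $1\le d\le m$:
\[
\text{(i) }\min(A,V)(d),\qquad\text{(ii) }A(\bar m),\qquad\text{(iii) }\min(B,V)(d),\qquad\text{(iv) }B(\bar m).
\]
In (i) and (iii) we may assume $\sigma>0$. By \eqref{EqBA}, (iii) and (iv) need to be proved only for $\beta\ge2\alpha+1$.

\emph{Bounds (i) and (ii).} Take $\lambda_j=j^{-\alpha}$. Proposition \ref{PropInvisible} gives (ii). For (i), let $X$ be Gaussian, $J=\{1,\dots,d\}$, $\omega=\min(L^2d^{-\beta-1},\sigma^2/(8n))$ and $g=\sum_{k\le d}(\omega/\lambda_k)^{1/2}u_k$. Then $\|\Sigma^{-s}g_\theta\|^2\le\omega d^{\beta+1}\le L^2$, and Lemma \ref{LemCube} applies. Each of these two arguments uses a single law of $X$.

\emph{The models for (iii) and (iv).} Use \eqref{EqConstr} with $M=\lceil C_0m\rceil$. By Lemma \ref{LemRank}(a), we can choose $C_0\ge\max(4,M_0)$, depending only on $\alpha$ and $C_{ev}$, such that $\nu_j\le\lambda_j\le\min(2,C_{ev})\nu_j$ and \eqref{EqAdm} holds. Fix $d\le m$ and put
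\[
r=\lfloor\sqrt d\rfloor,\qquad G=\sum_{j\le r}\lambda_j^{2s-2}w_j .
\]
Since $\beta\ge2\alpha+1$, we have $S_d\le CS_r$. Indeed, $S_d$ is bounded if $\beta>2\alpha+1$, and is a harmonic sum otherwise. Lemma \ref{LemRank}(b) thus gives
\begin{equation}\label{EqG}
G\ge cS_r/M\ge cS_d/m .
\end{equation}
For $t\in(0,1]$, let
\[
h=tLG^{-1/2}\sum_{j\le r}\lambda_j^{s-1}w_j^{1/2}u_j,\qquad g=\Sigma^sh,
\]
so that $\|h\|=tL$. By Lemma \ref{LemRank}(c), the coordinates $g_k=\langle g,e_k\rangle$ are
\begin{equation}\label{EqCoord}
g_k=tLG^{-1/2}x_k\sum_{j\le r}\lambda_j^{2s-2}w_j\,\frac{\lambda_j}{\lambda_j-\nu_k}.
\end{equation}
Let $R_\theta$ be an orthogonal map with $R_\theta e_k=\theta_ke_k$, $\theta_k=\pm1$. It commutes with $\Gamma$. Consider the model with design $\mathsf P(\Gamma,R_\theta x)$ and $f=R_\theta g$. It is the image under $R_\theta$ of the model with design $\mathsf P(\Gamma,x)$ and $f=g$. Hence it belongs to $\cM$, and its covariance $\Sigma_\theta=R_\theta\Sigma R_\theta\ge\Gamma$ has the same eigenvalues for all $\theta$.

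\emph{Bound (iii).} We vary only the signs with index in $J=\{2d+1,\dots,4d\}$. For $k\in J$ and $j\le r$, we have $k\le M$ and $\nu_k\le\lambda_j/2$. So \eqref{EqCoord} gives
\[
t^2L^2G\,\frac{\nu_k^2}{M}\le\nu_kg_k^2\le4t^2L^2G\,\frac{\nu_k^2}{M}.
\]
In particular, the numbers $\nu_kg_k^2$, $k\in J$, agree up to the factor $4^{1+\alpha}$. Choose the largest $t\le1$ for which all of them are at most $\sigma^2/(8n)$. By \eqref{EqG}, their minimum $\omega$ then satisfies
\[
\omega\ge c\min\big(L^2d^{-2\alpha}S_d/m^2,\ \sigma^2/n\big)=c\,d^{-1}\min(B,V)(d).
\]
Given $\mathcal A$, we are in the setting of Lemma \ref{LemCube} with $\kappa=1/(1-p)$. Since $\bP(\mathcal A)\ge1/2$ and $\Sigma_\theta\ge\Gamma$, (iii) follows.

\emph{Bound (iv).} Take $d=\bar m$ and $t=1$, and vary only $\theta_0=\pm1$. Write $x=x'+x_0e_0$ and $g=g'+g_0e_0$. By \eqref{EqCoord}, $g_0=Lx_0G^{1/2}$. On $\mathcal A$, all $X_i$ are orthogonal to $e_0$, so the data have the same conditional law in both models.

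Write an arbitrary point of $\cH$ as $g'+y+y_0e_0$ with $y\perp e_0$. Its prediction errors in the two models are
\[
\|y\|_\Gamma^2+\big(\langle x',y\rangle-x_0g_0\pm x_0y_0\big)^2 .
\]
The larger one is at least $\ell=\|y\|_\Gamma^2+(\langle x',y\rangle-x_0g_0)^2$. Moreover $\sum_{k\ge1}x_k^2/\nu_k\le2$, so that $|\langle x',y\rangle|\le\sqrt2\|y\|_\Gamma$. By the Cauchy--Schwarz inequality, $x_0^2g_0^2\le3\ell$. Hence, in one of the two models, any given estimator has with probability at least $1/4$ an error of at least
\[
x_0^2g_0^2/3=L^2M^{-2\alpha}G/3\ge cB(\bar m).
\]

\emph{Conclusion.} If $(A+B)(d)>V(d)$ for all $d\le m$, then $\rho_n\le2(A+B)(\bar m)$, and (ii) or (iv) applies. Otherwise, let $d_0$ be the smallest $d$ with $(A+B)(d)\le V(d)$, so that $\rho_n\le2V(d_0)$. If $d_0=1$, then $V(1)=\min(A,V)(1)$ because $\sigma^2\le nL^2$, and (i) applies. If $d_0>1$, then
\[
\rho_n\le4V(d_0-1)\le4\min(A,V)(d_0-1)+4\min(B,V)(d_0-1),
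\]
and (i) or (iii) applies. The same argument with $B$ omitted uses only (i) and (ii), and proves the claim for $\rho_n^{oracle}$.
\end{proof}

\subsection{Applications}
\subsubsection{The minimax rate}
\begin{corollary}\label{CorMinimax}
Grant the conditions of Theorem \ref{ThmLower}, and suppose that $q\le4$ or $s\le1/2$. For every $\delta\in(0,1)$ there are $C$ and $n_0$, not depending on $\sigma$ or $L$, such that for each $n\ge n_0$ some deterministic $d$ satisfies
\[
\sup_{\cM}\ \bP\big(\|\PCR-f\|_\Sigma^2>C\rho_n\big)\le\delta .
\]
Thus $\rho_n$ is the minimax rate in probability over $\cM$. For all $q>2$ and $s\ge0$, the same bound holds for $\ORA$ with $\rho_n^{oracle}$, which is the minimax rate when the law of $X$ is known.
\end{corollary}
\begin{proof}
Apply Theorem \ref{ThmUpper} with $\delta/2$, and Markov's inequality conditionally on the design. If $cm\ge1$, then restricting the minima in $\rho_n$ and $\rho_n^{oracle}$ to $d\le cm$ increases them by at most a constant factor.
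\end{proof}
The choice of $d$ depends on the parameters of $\cM$. For $q>4$ and $s>1/2$, Theorem \ref{ThmLower} remains valid, but we do not claim that it is sharp at small noise levels.

\subsubsection{Vanishing noise}
Let $\sigma=0$, $\beta\ne2\alpha+1$, and $q\le4$ or $s\le1/2$. Then
\[
\rho_n\asymp L^2n^{-(1-2/q)\min(\beta,\,2\alpha+1)},\qquad\rho_n^{oracle}\asymp L^2n^{-(1-2/q)\beta}.
\]
In particular, a bound of the form $C(L^2d^{-\beta}+\sigma^2d/n)$ cannot hold uniformly over $\cM$, for any estimator, once $d/m\to\infty$. So the restriction on $d$ in \eqref{EqW2}, which is removable for sub-Gaussian $X$ and $s=0$ by \cite{HW23}, is necessary up to the logarithm under four moments.

\subsubsection{Fixed noise}
\begin{corollary}\label{CorFixed}
Fix $\sigma,L>0$, $2<q\le4$ and $C_\eta\ge7$, and suppose that $\beta\ne2\alpha+1$. Then the minimax rate in probability over $\cM$ is $n^{-\gamma}$, where
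\[
\gamma=\min\Big\{\frac\beta{\beta+1},\ \ \beta\Big(1-\frac2q\Big),\ \ 1-\frac{4-q}{2\alpha q},\ \ (2\alpha+1)\Big(1-\frac2q\Big)\Big\}.
\]
The exponent of the oracle is the minimum of the first two entries. The classical rate $n^{-\beta/(\beta+1)}$ is attained by the oracle if and only if $q\ge2+2/\beta$. It is attained by some estimator, and then by PCR, if and only if
\begin{equation}\label{EqQstar}
q\ge\max\Big\{2+\frac2\beta,\ \frac{4(\beta+1)}{\beta+1+2\alpha}\Big\}.
\end{equation}
\end{corollary}
\begin{proof}
Replacing $S_d$ by $1$ changes $\rho_n$ by at most a constant factor. For $\beta>2\alpha+1$ this holds because $S_d$ is bounded, and for $\beta<2\alpha+1$ by \eqref{EqBA}. If $\kappa>0$ and $an\ge1$, then
\[
\min_{1\le d\le m}\big(ad^{-\kappa}+d/n\big)\asymp n^{-1}(an)^{1/(\kappa+1)}+am^{-\kappa}.
\]
Apply this with $(a,\kappa)=(1,\beta)$ and $(a,\kappa)=(m^{-2},2\alpha-1)$. The sum of the two minima is of order $\rho_n$, as is seen by inserting the larger minimiser. This gives both exponents.

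Condition \eqref{EqQstar} says that the second and third entries of $\gamma$ are at least the first. If $\beta<2\alpha+1$, then the fourth entry exceeds the second. If $\beta>2\alpha+1$, then \eqref{EqQstar} implies $1-2/q\ge(\beta+1-2\alpha)/(2\beta+2)$. The fourth entry is then at least the first, because $(2\alpha+1)(\beta+1-2\alpha)-2\beta=(2\alpha-1)(\beta-2\alpha-1)>0$.
\end{proof}
The right-hand side of \eqref{EqQstar} is always smaller than $4$, and it tends to $4$ as $s\to\infty$. Four moments are therefore exactly what is needed for PCR to attain the classical rate for all $s$.

For $\beta>2\alpha+1$, there is a non-empty range of $q$ in which the oracle attains the classical rate and no estimator does. For instance, for $\alpha=2$, $s=2$ and $q=5/2$, the oracle converges at the rate $n^{-10/11}$, while the minimax rate is $n^{-17/20}$.

\appendix
\section{Additional proofs}
\subsection{Proof of Lemma \ref{LemMom}}\label{AppMom}
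If $D_1$ is diagonal in the basis $(u_j)$, then $\|D_1X\|^2$ is a weighted sum of the $\eta_j^2$. Minkowski's inequality in $L^{q/2}$ gives
\begin{equation}\label{EqMink}
\bE\|D_1X\|^q\le C_\eta\tr(D_1^2\Sigma)^{q/2}.
\end{equation}

(a) Let $\xi_i$ be i.i.d.\ in a Hilbert space and $r\in[1,2]$. Symmetrisation and Jensen's inequality yield
\[
\bE\Big\|\sum_{i\le n}(\xi_i-\bE\xi_i)\Big\|^r\le2^r\,\bE\Big(\sum_{i\le n}\|\xi_i\|^2\Big)^{r/2}\le2^rn\,\bE\|\xi_1\|^r .
\]
Take $r=q/2$ and $\xi_i=D_1X_i\otimes D_2X_i$, whose Hilbert--Schmidt norm is $\|D_1X_i\|\|D_2X_i\|$. The claim follows from the Cauchy--Schwarz inequality and \eqref{EqMink}.

(b) For $q\le4$, use (a) and Markov's inequality. Let $q>4$ and $Z=DX$. Then $\bE Z\otimes Z\le I$, and by \eqref{EqMink}
\[
\kappa:=n^{1-q/2}\bE\|Z\|^q\le C(d/m)^{q/2}.
\]
It suffices to bound the probability by $C\kappa$, with $C$ depending only on $q$. We may assume that $\kappa\le1/8$. By projecting onto $U_l$ and letting $l\to\infty$, we may also assume that $Z$ is finite-dimensional.

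We use the noncommutative Rosenthal inequality \cite{JX08}. It states that independent centered symmetric random matrices $T_i$ satisfy, for $r\ge2$ and a dimension-free constant $C_r$,
\[
\bE\tr\Big|\sum_iT_i\Big|^r\le C_r\Big(\tr\Big(\sum_i\bE T_i^2\Big)^{r/2}+\sum_i\bE\tr|T_i|^r\Big).
\]
Take $r=q-2$, and let $T_i$ be the centered version of $n^{-1}Z_i\otimes Z_i\,\mathbf 1(\|Z_i\|^2\le n)$. Since $2r\ge q$, the last sum is at most $2^rn^{1-r}\bE\|Z\|^{2r}\mathbf 1(\|Z\|^2\le n)\le2^r\kappa$.

Next, $\sum_i\bE T_i^2\le n^{-1}\bE\|Z\|^2Z\otimes Z$. For a unit vector $v$, the measure $\langle Z,v\rangle^2\,d\bP$ has mass at most one, so that
\[
\big(\bE\|Z\|^2\langle Z,v\rangle^2\big)^{r/2}\le\bE\|Z\|^r\langle Z,v\rangle^2 .
\]
Summing over an eigenbasis of $\bE\|Z\|^2Z\otimes Z$ bounds the first term by $n^{-r/2}\bE\|Z\|^{r+2}=\kappa$. Hence $\bP(\|\sum_iT_i\|_\infty>1/8)\le C\kappa$.

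Finally, $\bP(\max_i\|Z_i\|^2>n)\le\kappa$. Outside this event, $D\Delta D$ differs from $\sum_iT_i$ by the operator $\bE Z\otimes Z\,\mathbf 1(\|Z\|^2>n)$, whose norm is at most $\kappa\le1/8$. \qed

\subsection{Proof of Lemma \ref{LemRank}}\label{AppRank}
We start with standard facts on rank-one perturbations, cf.\ \cite{BNS78}. The kernel of $\Gamma$ is spanned by $e_0$ and $x_0\ne0$, so $\Sigma$ is injective. By the min-max principle, $\lambda_j\ge\nu_j$, and $\lambda_j\le\nu_{j-1}$ for $j\ge2$. The eigenvalue equation reads
\[
(\lambda_j-\Gamma)u_j=\langle x,u_j\rangle x .
\]
If $\langle x,u_j\rangle=0$, then $u_j=\pm e_k$ for some $k$, which contradicts $x_k\ne0$. So we may assume $\langle x,u_j\rangle>0$. Taking coordinates shows that $\lambda_j$ differs from all $\nu_k$, and proves (c). From (c), we get
\begin{equation}\label{EqSecular}
\sum_{k\ge0}\frac{x_k^2}{\lambda_j-\nu_k}=1,\qquad\sum_{k\ge0}\frac{x_k^2}{(\lambda_j-\nu_k)^2}=\frac1{w_j}.
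\end{equation}
We also use the following consequences of Bernoulli's inequality and $\alpha>1$:
\begin{equation}\label{EqBern}
\frac{\nu_k}{\nu_j-\nu_k}\le\frac{j}{\alpha(k-j)}\quad(k>j),\qquad\frac{j}{\alpha(j-k)}\le\frac{\nu_k}{\nu_k-\nu_j}\le\frac j{j-k}\quad(1\le k<j).
\end{equation}

(a) By \eqref{EqSecular}, $w_j\le(\lambda_j-\nu_j)^2/x_j^2$. In view of \eqref{EqConstr}, both claims follow from
\begin{equation}\label{EqShift}
\lambda_j-\nu_j\le C\nu_j/\max(j,M).
\end{equation}
Let $M\ge32$. For $j>M/16$, \eqref{EqShift} holds because $\lambda_j-\nu_j\le\nu_{j-1}-\nu_j\le\alpha2^{\alpha+1}\nu_j/j$.

Now let $j\le M/16$. We have $x_0^2/\lambda_j\le(j/M)^\alpha\le j/M$. For $k>M$ we have $k-j\ge k/2$, and $\sum_{k>M}2M^2k^{-3}\le1$. So \eqref{EqBern} and $\lambda_j>\nu_j$ give
\begin{equation}\label{EqTwoSums}
\sum_{k>j}\frac{x_k^2}{\lambda_j-\nu_k}\le\frac j{\alpha M}\Big(1+\sum_{l=1}^M\frac1l\Big),\qquad\sum_{1\le k<j}\frac{x_k^2}{\nu_k-\lambda_j}\ge\frac j{\alpha M}\sum_{l=1}^{j-1}\frac1l .
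\end{equation}
These sums enter the first equation in \eqref{EqSecular} with opposite signs, and their first $j-1$ harmonic terms cancel. We obtain
\[
1-\frac{x_j^2}{\lambda_j-\nu_j}\le\frac jM\Big(3+\log\frac Mj\Big)\le\frac{3+\log16}{16}<\frac12 .
\]
Hence $\lambda_j-\nu_j\le2x_j^2=2\nu_j/M$, which proves \eqref{EqShift}.

(b) Let $M\ge256$ and $j\le\sqrt M$, so that $j\le M/16$. For $1\le k<j$, we have $\nu_k-\nu_j\ge\nu_j/j\ge2(\lambda_j-\nu_j)$, and thus $\nu_k-\lambda_j\ge(\nu_k-\nu_j)/2\ge\nu_j/(2j)$. For $k>j$ or $k=0$, we have $\lambda_j-\nu_k\ge\nu_j/(j+1)$. In particular, $|\lambda_j-\nu_k|\ge x_j^2$ for all $k\ne j$. Moreover, by \eqref{EqBern} and \eqref{EqTwoSums},
\[
\Theta:=\sum_{k\ge0,\,k\ne j}\frac{x_k^2}{|\lambda_j-\nu_k|}\le\frac jM(5+3\log M)\le1,
\]
provided that $M_0$ is large enough. The first equation in \eqref{EqSecular} gives $x_j^2/(\lambda_j-\nu_j)\le1+\Theta\le2$. The second then gives $x_j^2/w_j\le4+\Theta\le5$. \qed

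\subsection{Proof of Lemma \ref{LemCube}}\label{AppCube}
Write $g_k=\langle g,e_k\rangle$. If two sign vectors differ only at $k$, then the Kullback--Leibler divergence between the laws of the data is $n\kappa\nu_k(2g_k)^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\theta$ be uniformly distributed, and let $\hat\theta_k$ be the sign of $g_k\langle\hat f,e_k\rangle$, with the sign of zero set to one. Then $\bP(\hat\theta_k\ne\theta_k)\ge1/4$ for each $k\in J$. The number of wrong signs therefore has mean at least $|J|/4$. As it is at most $|J|$, it is at least $|J|/8$ with probability at least $1/7$. Each wrong sign contributes at least $\nu_kg_k^2\ge\omega$ to $\|\hat f-g_\theta\|_\Gamma^2$. \qed

\end{document}
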